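# Rényi Information of the Sparse Vector Technique: Confidence Has an Additive Cost in Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Vector Technique (SVT) lets a holdout set check $k$ adaptively chosen guesses while paying mainly for the $c$ wrong ones. Existing analyses that achieve a $\sqrt c$ rate multiply it by a power of $\log(1/\delta)$, where $\delta$ is the failure probability. We show that the two costs only need to be added. The main tool is a bound on the Rényi information between the whole sample and the transcript of SVT. It comes from log-concavity of the noise and does not follow from Rényi differential privacy. As a first application, Laplace and Gaussian SVT with truncated noise reach accuracy $\tau$ with $O((\sqrt c\log k+\log(1/\delta))/\tau^2)$ samples, and their untruncated versions close a gap left open by Zhu and Wang. As a second, a hierarchy of SVTs uses $(\sqrt c/\tau+\log(1/\delta)/\tau^2)\,\mathrm{polylog}(k)$ samples. This is optimal up to logarithmic factors that do not involve $\delta$.

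## 1 Introduction

The Sparse Vector Technique [Dwork et al., 2009] compares a stream of queries with a threshold and charges only for those that cross it. In adaptive data analysis it gives the reusable holdout [Dwork et al., 2015]. An analyst submits a statistical query with a guess of its value, and the holdout either confirms the guess or replaces it by a noisy estimate.

Zhu and Wang [2020] extended SVT to general noise using Rényi differential privacy (RDP). For this Guess-and-Check problem, their Theorem 14 gives error $O(c^{1/4}\log^{3/4}(k/\delta)/\sqrt n)$ with Gaussian noise, the same as with Laplace noise. They attribute an excess factor $\log^{1/4}(k/\delta)$ to heavy tails in the Laplace case and to composition in the Gaussian case, and ask whether it can be removed.

Both analyses first bound a divergence between neighboring datasets and then convert it into a statement about the whole sample. We ask what happens when the Rényi divergence is applied to the whole sample from the start.

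1. How much Rényi information does the transcript of SVT carry about an i.i.d. sample?
2. Must higher confidence make each wrong guess more expensive?
3. Does the answer change at the optimal rate $\sqrt c/\tau$, which for $c=k$ was recently attained by Gribelyuk et al. [2026]?

We bound the information by the cut-off divided by $n$ times the squared noise scale (Theorem 6). The answer to the other two questions is no (Theorems 9 and 10). The table lists sufficient sample sizes, up to constants.

| Method | Samples |
|---|---|
| Description length [Dwork et al., 2015] | $(c\log\frac k\tau+\log\frac1\delta)/\tau^2$ |
| Zhu and Wang [2020] | $\sqrt c\,\log^{3/2}\frac k\delta\,/\tau^2$ |
| SVT of Cohen et al. [2023] with the transfer theorem of Bassily et al. [2016] | $\big(\sqrt{c\log\frac1{\tau\delta}}\,\log k+\log\frac1{\tau\delta}\big)/\tau^2$ |
| Dagan and Kur [2022], $c=k$, $\delta$ not too small | $\sqrt{k\log\frac1{\tau\delta}}\,/\tau^2$ |
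| Gribelyuk et al. [2026], $c=k$ | $(\sqrt k/\tau+1/\tau^2)\log^5\frac k{\tau\delta}$ |
| **Theorem 9** | $(\sqrt c\log k+\log\frac1\delta)/\tau^2$ |
| **Theorem 10** | $(\sqrt c/\tau+1/\tau^2)\log^{7/2}(2c)\log k+\log^4(2c)\log\frac1\delta\,/\tau^2$ |

At high confidence the improvement is polynomial. For constant accuracy and $\delta=e^{-\Omega(n)}$, the earlier bounds allow $O(n)$ wrong guesses, while Theorem 9 allows $\Omega(n^2/\log^2k)$.

**A remark on what is new.** Shannon information bounds for Gaussian noise and subsampling are known [Russo and Zou, 2016, Feldman and Steinke, 2018, Blanc, 2023], but by themselves they do not give exponential tails. Max-information bounds are known for approximate DP [Rogers et al., 2016], and for the Gaussian mechanism and private learning [Lampert et al., 2026]. Our proof combines a convexity argument of Csiszár [1984] with a comparison to a run on a smaller sample. Blanc [2023] uses a comparison of this kind for Shannon information. In Theorem 10, the hierarchy of reweighted samples, with coupled updates and a shared potential, is due to Gribelyuk et al. [2026]. We replace their privacy argument by a localized form of Theorem 6 and a family of backup samples.

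**Symbols and notations.** The sample $D$ consists of $n$ i.i.d. points from a distribution $P$ on $\mathcal X$. A query is a function $q:\mathcal X\to[0,1]$. For a function $g$, we write $g(\mu)$ for its mean under $\mu$ and $g(D)$ for its empirical mean. The Rényi order is $\alpha$, logarithms are natural, and $\mathrm{clip}(z,a,b)=\min\{b,\max\{a,z\}\}$. All functions and strategies are measurable.

## 2 Preliminary

### 2.1 Rényi information

**Definition 1** (Rényi information [Sibson, 1969]). *Let $Y$ have density $f_y(D)$ given $D$. For $\alpha>1$,*
$$I_\alpha(D;Y)=\frac{\alpha}{\alpha-1}\log\int\big(\mathbb E_D\,f_y(D)^\alpha\big)^{1/\alpha}dy .$$

This is the least Rényi divergence between the law of $(D,Y)$ and a product $P^n\times Q$. Hölder's inequality, applied for each $y$, gives the following.

**Lemma 2** (From information to events [Esposito et al., 2021]). *If $P^n(E_y)\le\beta$ for every $y$, then $\Pr[D\in E_Y]\le(\beta e^{I_\alpha(D;Y)})^{(\alpha-1)/\alpha}$.*

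We also use a standard variational inequality.

**Lemma 3** (Donsker–Varadhan). *For distributions $\mu,P$ and bounded $g$, we have $g(\mu)\le \mathrm{KL}(\mu\|P)+\log\mathbb E_Pe^{g}$.*

### 2.2 Sparse vector sessions

**Definition 4** (Regular noise). *A noise is $\kappa$-regular if it has a positive density on $\mathbb R$ whose logarithm is concave and $\kappa$-Lipschitz.*

Laplace noise of scale $b$ is $1/b$-regular. Gaussian noise will be reduced to the regular case.

**Definition 5** (Session). *An analyst with no other access to $D$ makes a bounded number of adaptively chosen requests of two kinds, each answered with fresh noise.*

- *A **test** $(q,s,T)$, with $s\in\{\pm1\}$ and $T\in\mathbb R$, returns $\top$ if $s\,q(D)+\nu\ge T$ and $\bot$ otherwise. Here $\nu$ is $\kappa$-regular.*
- *A **release** of $q$ returns $q(D)+\mathcal N(0,\sigma^2)$.*

*No test is made after the $c$-th $\top$, where $c\ge1$, and at most $r$ releases are made. The transcript is $Y$, and the cost of the session is*
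$$V=\frac{c\kappa^2}{2}+\frac{r}{8\sigma^2}.$$

The analyst may know $P$. Any other randomness independent of $D$ is treated as part of the analyst and conditioned on. This includes the threshold noise $\rho$ of Generalized SVT, so resampling it makes no difference. Tests and releases may be interleaved freely, a point that needs separate care in privacy analyses [Lyu, 2022].

Guess-and-Check is built from the following step.

**Algorithm 1** $\mathsf{Check}(u,g,T)$

**Input:** value $u$, guess $g$, threshold $T$.

1. For $s=+1,-1$: draw test noise $\nu$. If $s(u-g)+\nu\ge T$, draw release noise $\xi$ and **return** $(s,u+\xi)$. We call this a *rejection*.
2. If neither test fires, **return** $(0,g)$.

## 3 Main results

### 3.1 Rényi information of SVT

**Theorem 6.** *For every session of cost $V$, every $P$, and every $1<\alpha\le n$,*
$$I_\alpha(D;Y)\le\frac{\alpha}{\alpha-1}\cdot\frac{V}{\lfloor n/\alpha\rfloor}.\tag{1}$$
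*If every query of the session satisfies $\mathbb E_P\,q^2\le p$, and $n\ge12+24\sqrt V$, then*
$$I_2(D;Y)\le 128\,pV/n.\tag{2}$$

The proof is in Appendix A. Neither bound depends on the number of $\bot$ answers.

Recall that the $\delta$-approximate max-information [Dwork et al., 2015] is the least $t$ such that $\Pr[(D,Y)\in O]\le e^t\Pr[(D',Y)\in O]+\delta$ for every event $O$, where $D'$ is an independent copy of $D$.

**Corollary 7** (Max-information). *For even $n$, the $\delta$-approximate max-information of a session is at most $4V/n+2\log(1/\delta)$.*

*Proof.* The set $E_y=\{D:f_y(D)>e^t\,\mathbb E f_y\}$ has probability at most $e^{-t}$ by Markov's inequality. Apply Lemma 2 and (1) with $\alpha=2$. ∎

**Remark** (Laplace SVT). With query noise $\mathrm{Lap}(2/(n\epsilon))$ and no releases, the bound is $cn\epsilon^2/2+2\log(1/\delta)$. Strong composition followed by the theorem of Rogers et al. [2016] multiplies the first term by a factor of order $\log(n/\delta)$.

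**Remark** (Gaussian SVT). Suppose there are at most $k$ tests and their noise is $\mathcal N(0,\sigma_\nu^2)$. Then (1) holds with $\kappa^2=2\log(8k)/\sigma_\nu^2$ after adding $\alpha/(\alpha-1)$ to its right side. See Appendix B.

**Remark** (Side information). Suppose the analyst also receives $b$ arbitrary bits about $D$, at any times. The joint likelihood of these bits and $y$ is at most the likelihood of $y$ in the session with the bits hard-wired. Summing over the $2^b$ values increases the bound (1) by only $\frac{\alpha}{\alpha-1}b\log2$. In contrast, a short leak followed by a general approximate-DP mechanism can reveal the whole sample [Rogers et al., 2016].

### 3.2 Application to Guess-and-Check

Call the noise **$(\gamma,\ell)$-truncated** if the test noise is $\mathrm{Lap}(\gamma/\ell)$ or $\mathcal N(0,\gamma^2/(2\ell))$, the release noise is $\mathcal N(0,\gamma^2/(2\ell))$, and each is conditioned to lie in $[-\gamma,\gamma]$. Truncation costs only a factor of two in probability, so $\ell$ need not grow with the confidence.

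**Lemma 8** (Truncated noise). *Let $n\ge2$ and $\ell\ge\log(8k)$. Run a session with $(\gamma,\ell)$-truncated noise, cut-off $c$, at most $2k$ tests and at most $\min\{c,k\}$ releases. Put $\bar V=3c\ell^2/\gamma^2$. If $P^n(E_y)\le\beta$ for all $y$, then*
$$\Pr[D\in E_Y]\le2\sqrt\beta\,e^{B},\qquad B=3\bar V/n .$$
*If all queries satisfy $\mathbb E_P\,q^2\le p$ and $n\ge12+24\sqrt{\bar V}$, one may take $B=64p\bar V/n$.*

The proof is in Appendix B.

Guess-and-Check answers the pair $(q_t,g_t)$ by calling $\mathsf{Check}(q_t(D),g_t,4\gamma+\rho)$, and halts after $c$ rejections or $k$ queries. The threshold noise $\rho\in[-\gamma,\gamma]$ may be zero, drawn once, or resampled.

**Theorem 9** (One holdout). *Let $1\le c\le k$ and $\ell\ge\log(8k)$. Run Guess-and-Check with $(\gamma,\ell)$-truncated noise, where*
$$\gamma=\sqrt{\frac{4\sqrt c\,\ell+\log(1/\delta)}{n}}.$$
*With probability at least $1-\delta$, every answer is within $7\gamma$ of $q_t(P)$, and every rejected guess is at least $\gamma$ away from $q_t(P)$.*

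*Proof.* Let $E_y$ be the set of samples on which some query of $y$ has $|q(D)-q(P)|>\gamma$. It is empty if $n=1$. Otherwise $P^n(E_y)\le2ke^{-2n\gamma^2}$ by Hoeffding's inequality, and Lemma 8 gives
$$\Pr[D\in E_Y]\le\sqrt{8k}\,\exp\Big(\frac{9c\ell^2}{n\gamma^2}-n\gamma^2\Big)\le\exp\Big(\frac\ell2+\frac94\sqrt c\,\ell-n\gamma^2\Big)\le\delta .$$
An accepted guess is within $6\gamma$ of $q_t(D)$, a rejected guess is at least $2\gamma$ from it, and a release is within $\gamma$ of it. The claims follow whenever $D\notin E_Y$. ∎

**Remark** (The gap of Zhu and Wang). Their algorithm uses untruncated noise and a single test of $|q_t(D)-g_t|$. Calibrate it as above with $\ell=\log(8k/\delta)$, and with threshold noise of no larger scale than the test noise. Except with probability $\delta/2$, its at most $4k$ noise variables all lie in $[-\gamma,\gamma]$. Conditioned on that event, its answers have the law analyzed in Theorem 9, since in $\mathsf{Check}$ only the test with $s=\operatorname{sign}(u-g)$ can fire. So with probability $1-2\delta$ its error is
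$$O\big(c^{1/4}\log^{1/2}(k/\delta)/\sqrt n\big)$$
for both Laplace and Gaussian noise. This removes the factor they asked about. Truncating at $\ell=\log(8k)$ gives the stronger bound in the table.

### 3.3 A hierarchy with the optimal rate

To improve $\sqrt c/\tau^2$ to $\sqrt c/\tau$, we use stages that check and correct one another. Set
$$J=\lceil\log_2c\rceil+1,\quad c_j=2^{J+1-j},\quad\gamma=\frac{\tau}{12J},\quad\eta=\frac\gamma9,\quad\ell=\log(8k),\quad\Lambda=\log\frac{8kJ^2}{\delta}.$$
Stage $j\in\{1,\dots,J\}$ holds a main sample $D_{j,0}$ of size $n_0$ and backup samples $D_{j,1},\dots,D_{j,J}$ of size $n_1$ each. All samples are independent, and for a large absolute constant $K$,
$$n_0=\big\lceil K(\sqrt J\,\ell+\Lambda)/\gamma^2\big\rceil,\qquad n_1=\big\lceil K(\sqrt{Jc}\,\ell+J\Lambda)/\gamma\big\rceil .$$
The stage keeps a score function $h_j:\mathcal X\to\mathbb R$, initially zero. A point $x$ of $D_{j,i}$ has weight $\phi_i(h_j(x))$, where
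$$\phi_0(z)=\mathrm{clip}(1+z,0,5),\qquad\phi_i(z)=5\,\mathrm{clip}(2^{-i}z-1,0,1)\quad(i\ge1).$$

**Algorithm 2** Hierarchical Guess-and-Check, one round

**Input:** query $q$ and guess $g$. All noise is $(\gamma,\ell)$-truncated.

1. Set $a_0=g$ and $T_1=8J\gamma$.
2. For $j=1,\dots,J$:
   - compute $u_j=\sum_{i=0}^J\big(\phi_i(h_j)\,q\big)(D_{j,i})$;
   - set $(s_j,a_j)=\mathsf{Check}(u_j,a_{j-1},T_j)$;
   - set $T_{j+1}=4\gamma$ if $s_j\ne0$, and $T_{j+1}=T_j+4\gamma$ otherwise.
3. **Output** $a_J$.
4. For $j=2,\dots,J$: add $\eta s_jq$ to $h_{j-1}$ and subtract $\eta s_jq/2$ from $h_j$.
5. **Halt** if some stage $j$ has made $c_j$ rejections in total.

Scores are needed only at sample points, so a round takes $O(n)$ query evaluations and arithmetic operations. Call a guess *wrong* if $|g-q(P)|\ge\tau/3$.

**Theorem 10** (Additive confidence at the optimal rate). *Let $1\le c\le k$ and $\tau,\delta\in(0,1)$. Algorithm 2 uses*
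$$n=O\left(J^{7/2}\log(2k)\Big(\frac{\sqrt c}{\tau}+\frac1{\tau^2}\Big)+J^4\,\frac{\log(1/\delta)}{\tau^2}\right)$$
*samples. For every $P$ and every analyst asking at most $k$ queries, the following holds with probability at least $1-\delta$. Every answer is within $\tau$ of the population value, and the algorithm does not halt as long as at most $c$ guesses have been wrong.*

The proof is in Appendix C. The backups are there because an information bound does not prevent the analyst from finding a small region that the main sample misses, and no reweighting can repair that. The backup $D_{j,i}$ is consulted only where $h_j>2^i$. That region has small mass, so by (2) the backup leaks correspondingly little.

**Remark** (Optimality). Let $\tau$ and $\delta$ be below a small constant. One Bernoulli query needs $\Omega(\log(1/\delta)/\tau^2)$ samples. Arbitrary guesses let the analyst ask $c$ adaptive queries, which on large domains needs $\tilde\Omega(\sqrt c/\tau)$ samples [Hardt and Ullman, 2014, Steinke and Ullman, 2015; stated in this form by Gribelyuk et al., 2026]. Taking $c=k$, the sample complexity of $k$ adaptive statistical queries is therefore
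$$\tilde\Theta\Big(\frac{\sqrt k}{\tau}+\frac{\log(1/\delta)}{\tau^2}\Big),$$
where the hidden factors do not depend on $\delta$.

## 4 Numerical example and discussion

**Constants.** Take $n=10^6$ and $k=6\cdot10^5$ adaptive releases, with Gaussian noise of $\sigma=0.0083$ conditioned on $[-0.05,0.05]$. The conditioning event has probability above $0.99$, and $2V/n<2178$. By Lemma 2 and (1), the probability that any answer is off by more than $0.1$ is at most
$$1.02\sqrt{2k}\;e^{2178-2500}<10^{-100}.$$
At $\delta=10^{-100}$, the usual RDP conversion gives $\epsilon\approx2$ for the untruncated mechanism. The transfer theorem of Jung et al. [2020] is then vacuous.

**RDP is not enough.** A sequence of $r$ Gaussian releases has RDP curve $\alpha\zeta$, where $\zeta=r/(2n^2\sigma^2)$. By Lemma 2 and (1), a query chosen from its transcript has $q(D)-q(P)\le\sqrt{\zeta+\log(1/\delta)/n}$ with probability $1-\delta$. Other mechanisms with the same curve do worse.

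**Proposition 11.** *Let $\zeta>0$ and $\delta\in(0,1/4)$, and suppose $\epsilon:=\sqrt{\tfrac\zeta2\log\tfrac1{2\delta}}\le1$. For all large $n$, there are a distribution $P$ and a mechanism that is $(\alpha,\alpha\zeta)$-RDP for all $\alpha>1$ and, with probability at least $\delta$, outputs a query with $q(D)-q(P)\ge\epsilon/6$.*

The proof is in Appendix B.

**Scope.** Our results concern statistical queries on i.i.d. data. They do not cover arbitrary low-sensitivity queries. We do not claim that the powers of $\log k$ and $\log c$ are optimal.

## 5 Conclusion

For generalization, a session of SVT with regular noise behaves like a message of about $V/n$ bits, at every confidence level. This gives the additive confidence of description-length arguments together with the square-root rate of differential privacy. It closes the gap for Laplace and Gaussian Guess-and-Check, and it determines the dependence of adaptive data analysis on $\delta$ up to factors free of $\delta$.

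## Broader impacts

A holdout shared by many studies needs a very small failure probability, and these bounds lower its cost. They are guarantees of statistical validity. The privacy of the truncated mechanisms must be assessed separately.

## A Proof of Theorem 6

A transcript $y=(o_1,o_2,\dots)$ determines the requests that produced it. Let $p_t(o\mid u)$ be the probability, or density, of answer $o$ at step $t$ when the noiseless value is $u$. Put $s_t=1$ for releases, and for a distribution $\mu$ define
$$f_y(\mu)=\prod_tp_t\big(o_t\mid s_tq_t(\mu)\big).$$
The likelihood $f_y(D)$ is this function evaluated at the empirical distribution. The distribution and survival functions of a log-concave density are log-concave. Hence, for fixed $y$, $\log f_y$ is a bounded concave function of the vector $(q_t(\mu))_t$.

The first step replaces the random sample by a single distribution.

**Lemma 12.** *For each $y$ and $\alpha>1$ there is a distribution $\mu$ with $\mathrm{KL}(\mu\|P)<\infty$ such that*
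$$\tfrac1\alpha\log\mathbb E\,f_y(D)^\alpha\le\log f_y(\mu)-\tfrac n\alpha\,\mathrm{KL}(\mu\|P).$$

*Proof.* Let $\Pi$ be the distribution on $\mathcal X^n$ whose density with respect to $P^n$ is proportional to $f_y^\alpha$. This density is bounded and symmetric, so all coordinates have the same marginal $\mu$, with finite divergence from $P$. By the definition of $\Pi$,
$$\log\mathbb E\,f_y(D)^\alpha=\alpha\,\mathbb E_\Pi\log f_y(D)-\mathrm{KL}(\Pi\|P^n).$$
Concavity gives $\mathbb E_\Pi\log f_y(D)\le\log f_y(\mu)$. Also $\mathrm{KL}(\Pi\|P^n)=\mathrm{KL}(\Pi\|\mu^n)+n\,\mathrm{KL}(\mu\|P)\ge n\,\mathrm{KL}(\mu\|P)$. ∎

The second step explains why $\bot$ answers are free.

**Lemma 13.** *Consider a test with $\kappa$-regular noise. Let $u\in\mathbb R$ and $\theta\ge0$, and let $U$ be a bounded random variable with $\mathbb Ee^{2\kappa(U-u)}\le1$ and $\mathbb Ee^{-2\kappa(U-u)}\le e^{2\kappa\theta}$. Then*
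$$\mathbb E\log p(\bot\mid U)\ge\log p(\bot\mid u),\qquad\mathbb E\log p(\top\mid U)\ge\log p(\top\mid u)-\kappa\theta .$$

*Proof.* Let $\varphi$ and $F$ be the density and distribution function of the noise, and let $A(v)=-\log p(\bot\mid v)=-\log F(T-v)$. Since $F(x)\ge\varphi(x)\int_0^\infty e^{-\kappa w}dw=\varphi(x)/\kappa$, we have $0<A'\le\kappa$.

Therefore $\log A'(v)=\log\varphi(T-v)+A(v)$ is $2\kappa$-Lipschitz, and $A'(v)e^{-2\kappa v}$ is nonincreasing. This says that $A$ is an increasing concave function of $e^{2\kappa v}$. Jensen's inequality gives $\mathbb EA(U)\le A(u)$.

By reflection, $A_\top(v)=-\log p(\top\mid v)$ is $\kappa$-Lipschitz in $v$ and is an increasing concave function of $e^{-2\kappa v}$. Hence $\mathbb EA_\top(U)\le A_\top(u-\theta)\le A_\top(u)+\kappa\theta$. ∎

The third step compares all distributions $\mu$ with one law on transcripts.

**Lemma 14.** *For every integer $m\ge1$ there is a probability density $Q$ on transcripts such that, for all $y$ and $\mu$,*
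$$\log f_y(\mu)\le\log Q(y)+m\,\mathrm{KL}(\mu\|P)+V/m .$$
*If $m\ge4\kappa$, there is also a $Q$ for which $V/m$ can be replaced by $(8V/m)\max_t\mathbb E_\mu q_t^2$.*

*Proof.* Draw $Z\sim P^m$. Run the session with the same analyst and noise, but use a statistic $U_t(Z)$ as the noiseless value of request $t$. The statistics are specified below and do not depend on $\mu$. The transcript has density $Q(y)=\mathbb E_{Z\sim P^m}\prod_tp_t(o_t\mid U_t(Z))$. By Lemma 3,
$$\log Q(y)\ge\sum_t\mathbb E_{Z\sim\mu^m}\log p_t(o_t\mid U_t(Z))-m\,\mathrm{KL}(\mu\|P).$$
Here $y$ is fixed, so the queries are fixed as well. We bound the amount by which each summand can fall below $\log p_t(o_t\mid u)$, where $u=s\,q(\mu)$.

*Releases.* Take $U=q(Z)$. The loss is $\operatorname{Var}_\mu(q)/(2m\sigma^2)$. This is at most $1/(8m\sigma^2)$, and also at most $\mathbb E_\mu q^2/(2m\sigma^2)$.

*Tests, first claim.* Take $U=s\,q(Z)-\kappa/(4m)$. Hoeffding's lemma gives $\mathbb Ee^{\pm2\kappa(q(Z)-q(\mu))}\le e^{\kappa^2/(2m)}$, so Lemma 13 applies with $\theta=\kappa/(2m)$. A $\bot$ loses nothing and a $\top$ loses at most $\kappa^2/(2m)$. The total loss is at most $V/m$.

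*Tests, second claim.* Let $x_i=2\kappa s\,q(Z_i)/m\in[-\frac12,\frac12]$ and take $U=\frac1{2\kappa}\sum_{i=1}^m\log(1+x_i)$. Then
$$\mathbb Ee^{2\kappa U}=(1+2\kappa u/m)^m\le e^{2\kappa u}.$$
Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-\frac12$, we also have
$$\mathbb Ee^{-2\kappa U}\le\exp\big(-2\kappa u+8\kappa^2\,\mathbb E_\mu q^2/m\big).$$
By Lemma 13, a $\bot$ loses nothing and a $\top$ loses at most $4\kappa^2\mathbb E_\mu q^2/m$. The claim follows from $4c\kappa^2+r/(2\sigma^2)\le8V$. ∎

**Claim (1).** Take $m=\lfloor n/\alpha\rfloor$ and combine Lemmas 12 and 14. The coefficient of $\mathrm{KL}(\mu\|P)$ is $m-n/\alpha\le0$. Hence $(\mathbb Ef_y(D)^\alpha)^{1/\alpha}\le e^{V/m}Q(y)$ for every $y$. Integrating over $y$ gives (1).

**Claim (2).** Take $m=\lceil n/4\rceil$. The assumption on $n$ gives $m\le n/3$, $8V/m\le n/6$ and $m\ge6\sqrt V\ge4\kappa$. By Lemma 3,
$$\mathbb E_\mu q^2\le\mathrm{KL}(\mu\|P)+\log\mathbb E_Pe^{q^2}\le\mathrm{KL}(\mu\|P)+2p.$$
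The second part of Lemma 14 now yields
$$\log f_y(\mu)\le\log Q(y)+\tfrac n2\,\mathrm{KL}(\mu\|P)+64pV/n.$$
Combine this with Lemma 12 at $\alpha=2$ and integrate. ∎

## B Other proofs

**Proof of Lemma 8.** We first show that both truncated test noises arise by conditioning a $\kappa$-regular noise on $[-\gamma,\gamma]$, where $\kappa=2\ell/\gamma$ and the discarded mass is at most $e^{-\ell}$. For Laplace noise this is immediate.

For Gaussian noise, keep the density on $[-\gamma,\gamma]$ and continue its logarithm along the tangent lines, whose slopes are $\pm\kappa$. The central part has mass at least $1-e^{-\ell}$, and the new tails have total mass $e^{-\ell}/\sqrt{\pi\ell}$. As $\ell\ge\log8$, normalizing gives a $\kappa$-regular density with tail mass at most $e^{-\ell}$.

Now run the session with this regular test noise and untruncated release noise, drawing all $3k$ noise variables in advance. Its cost is at most $2c\ell^2/\gamma^2+c\ell/(4\gamma^2)\le\bar V$. The event that all noise variables lie in $[-\gamma,\gamma]$ is independent of $D$ and has probability at least $1-3ke^{-\ell}\ge\frac12$. Conditioning on it gives the truncated session. So truncation at most doubles the probability of any event. Apply Lemma 2 and Theorem 6 with $\alpha=2$, using $\lfloor n/2\rfloor\ge n/3$. ∎

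**Untruncated Gaussian SVT.** Use the same construction with $\ell=\log(8k)$ and $\gamma=\sigma_\nu\sqrt{2\ell}$. Before normalization, the extended density dominates the Gaussian density and has mass at most $1+e^{-\ell}$. Every likelihood of the Gaussian session is therefore at most $(1+e^{-\ell})^k\le e$ times that of the regular session. This proves the remark in Section 3.1.

**Proof of Proposition 11.** Let $P$ be uniform on $n^3$ points, and put $w=2\delta$ and $L=\log(1/w)$, so that $\epsilon^2=\zeta L/2$. With probability $1-w$ the mechanism outputs a fixed symbol. Otherwise it outputs the indicator $q$ of a random set. The set contains each point independently, with probability $e^{\epsilon/2}/(1+e^{\epsilon/2})$ if the point occurs in $D$ and $1/(1+e^{\epsilon/2})$ if not.

On the second branch, $q(D)-q(P)$ converges in probability to $\tanh(\epsilon/4)\ge\epsilon/5$ as $n\to\infty$. This gives the claimed overfitting.

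That branch is $\epsilon$-DP, so its Rényi divergence is at most $\min\{\epsilon,\alpha\epsilon^2/2\}$ [Bun and Steinke, 2016]. Let $x$ be $\alpha-1$ times this bound. The divergence $\mathbb D_\alpha$ of the whole mechanism satisfies $e^{(\alpha-1)\mathbb D_\alpha}\le1+w(e^x-1)$.

- If $x\le L/2$, then $\mathbb D_\alpha\le wxe^x/(\alpha-1)\le\sqrt w\,\alpha\zeta L/4\le\alpha\zeta$.
- If $x>L/2$, then $\alpha\epsilon>L/2$, so $\mathbb D_\alpha\le\epsilon\le2\alpha\epsilon^2/L=\alpha\zeta$. ∎

## C Proof of Theorem 10

Let $M_j$ be the number of rejections made so far by stage $j$. For the analysis, also stop the run before any round at which the condition
$$P(h_j>2^i)\le p_{j,i}:=2^{-i}c_j\gamma^2\qquad\text{for all }i,j\in\{1,\dots,J\}\tag{3}$$
fails. It holds initially. We will show that with probability $1-\delta$ it never fails, in which case the stopped run is the actual run.

### C.1 Rejections decrease a potential

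All noise lies in $[-\gamma,\gamma]$. So in every round $|u_j-a_j|\le T_{j+1}-3\gamma$, and a rejection at stage $j$ implies $s_j(u_j-a_{j-1})\ge T_j-\gamma$. Therefore
$$s_j(u_j-u_{j-1})\ge2\gamma|s_j|\qquad(j\ge2).\tag{4}$$

Let $\Phi_i(z)=\int_0^z\phi_i$, and define
$$\Psi_j(h)=\sum_{i=0}^J\big(\Phi_i(h)\big)(D_{j,i})-h(P),\qquad\Psi=\sum_{j=1}^J2^j\,\Psi_j(h_j).$$
Initially $\Psi=0$. The Lipschitz constants of the $\phi_i$ sum to at most $6$, so for every real $x$,
$$\Psi_j(h_j+xq)\le\Psi_j(h_j)+x\,(u_j-q(P))+3x^2.\tag{5}$$

A round adds $x_jq$ to $h_j$, where $x_j=\eta(s_{j+1}-s_j/2)$. In this formula $s_1$ and $s_{J+1}$ are read as $0$. Put $S=\sum_{j\ge2}2^j|s_j|$. The terms in $q(P)$ cancel, and (4) gives
$$\sum_j2^jx_j(u_j-q(P))=\eta\sum_{j\ge2}2^{j-1}s_j(u_{j-1}-u_j)\le-\eta\gamma S .$$
The inequality $(a+b)^2\le2a^2+2b^2$ gives $3\sum_j2^jx_j^2\le\frac92\eta^2S$. Since $\eta=\gamma/9$, after every round
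$$\Psi\le-\frac{\gamma^2}{18}\sum_{j\ge2}2^jM_j.\tag{6}$$

### C.2 The potential is bounded below

Let $\mathcal H_j$ consist of the values of $h_j$ at the start and end of each executed round, together with the functions $h_j\pm\eta q$ at the start of each such round. It has at most $4k$ elements. The halting rule ensures $M_j\le c_j$ for every stage, so $|h_j|\le\eta c_j$. Hence every $h\in\mathcal H_j$ satisfies $|h|\le\gamma c_j$.

**Lemma 15.** *There are deterministic numbers $e_j$ with $\sum_j2^je_j\le2^J\gamma^2/18$ such that, with probability at least $1-\delta$,*
$$\Psi_j(h)\ge\tfrac12\,\mathbb E_P\big[h\,\mathbf 1\{h\ge2\}\big]-e_j\qquad\text{for all }j\text{ and }h\in\mathcal H_j .$$

*Proof.* **Bounded minorants.** With $w=\mathrm{clip}(z,-1,4)$, set
$$G_0(z)=w+w^2/2,\qquad R_0=36,$$
$$G_i(z)=4\,\mathrm{clip}(z-2^{i+1},0,2^{i+1}),\qquad R_i=2^{i+4}\qquad(i\ge1).$$
Then $G_i\le\Phi_i$ for all $i$. Moreover $G_0-G_0^2/R_0\ge w+w^2/4$, and $G_i-G_i^2/R_i\ge G_i/2$ for $i\ge1$.

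Let $\mathcal I_j=\{0\}\cup\{i\ge1:2^{i+1}<\gamma c_j\}$, which is a subset of $\{0,\dots,J\}$. For $z\le\gamma c_j$, every $G_i$ with $i\notin\mathcal I_j$ vanishes. Also $\sum_{i\ge1}G_i(z)/2=2\max\{z-4,0\}$. Considering $z\le-1$, $-1\le z\le4$ and $z\ge4$ in turn gives
$$\sum_{i\in\mathcal I_j}\Big(G_i(z)-\frac{G_i(z)^2}{R_i}\Big)\ge z+\frac z2\,\mathbf 1\{z\ge2\}\qquad(z\le\gamma c_j).\tag{7}$$

**Each sample is used in a session.** Fix $j$ and $i\in\mathcal I_j$, and let $N$ be the size of $D_{j,i}$. Condition on all other samples, the noise of the other stages, and the analyst's coins. The remaining process sees $D_{j,i}$ only through the outputs of $\mathsf{Check}$ at stage $j$.

The value $u_j$ equals $5q'(D_{j,i})$ plus a known number, where $q'=\phi_i(h_j)q/5$ takes values in $[0,1]$. This is a session as in Lemma 8, with cut-off $c_j$ and $(\gamma/5,\ell)$-truncated noise. Its parameter is $\bar V_j=75c_j\ell^2/\gamma^2$.

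For $i\ge1$, the query $q'$ vanishes outside $\{h_j>2^i\}$. The stopping rule (3) therefore ensures $\mathbb E_Pq'^2\le p_{j,i}$ along every sequence of answers. For large $K$ we also have $n_1\ge12+24\sqrt{\bar V_j}$. So Lemma 8 applies with
$$B_{j,0}=3\bar V_j/n_0,\qquad B_{j,i}=64p_{j,i}\bar V_j/n_1\quad(i\ge1).$$

**Concentration.** Let $g\ge-1$ be a fixed bounded function. Since $e^{-g}\le1-g+g^2$, Markov's inequality gives
$$\Pr\big[g(D_{j,i})<(g-g^2)(P)-t\big]\le e^{-Nt}.$$
Apply Lemma 8 to the functions $g=G_i(h)/R_i$ with $h\in\mathcal H_j$, which are determined by the transcript. Take $t_{j,i}=2(B_{j,i}+\Lambda)/N$ and $\beta=4ke^{-Nt_{j,i}}$. Except with probability $4\sqrt k\,e^{-\Lambda}$,
$$\big(G_i(h)\big)(D_{j,i})\ge\mathbb E_P\big[G_i(h)-G_i(h)^2/R_i\big]-R_it_{j,i}\qquad\text{for all }h\in\mathcal H_j .$$
There are at most $2J^2$ pairs $(j,i)$, so all these inequalities hold with probability at least $1-\delta$. Summing over $i$, and using (7) and $\Phi_i\ge0$ for $i\ge1$, proves the lower bound with $e_j=\sum_{i\in\mathcal I_j}R_it_{j,i}$.

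**Size of the errors.** For $i\ge1$ we have $R_ip_{j,i}=16c_j\gamma^2$, and $\sum_{i\in\mathcal I_j\setminus\{0\}}R_i\le16\gamma c_j$. With absolute implied constants, this gives
$$e_j=O\Big(\frac{c_j\ell^2}{\gamma^2n_0^2}+\frac{\Lambda}{n_0}+\frac{Jc_j^2\ell^2}{n_1^2}+\frac{\gamma c_j\Lambda}{n_1}\Big).$$
Since $2^jc_j=2^{J+1}$ and $\sum_jc_j\le8c$,
$$\frac{\sum_j2^je_j}{2^J\gamma^2}=O\Big(\frac{J\ell^2}{\gamma^4n_0^2}+\frac{\Lambda}{\gamma^2n_0}+\frac{Jc\ell^2}{\gamma^2n_1^2}+\frac{J\Lambda}{\gamma n_1}\Big)=O(1/K).$$
This is at most $1/18$ for a large absolute constant $K$. ∎

### C.3 Completing the proof

Work on the event of Lemma 15. Together with (6), it shows that after every executed round
$$\frac{\gamma^2}{18}\sum_{j\ge2}2^jM_j+\frac12\sum_j2^j\,\mathbb E_P\big[h_j\mathbf 1\{h_j\ge2\}\big]\le\frac{2^J\gamma^2}{18}.\tag{8}$$

**The added stopping rule never applies.** By (8), $\mathbb E_P[h_j\mathbf 1\{h_j\ge2\}]\le c_j\gamma^2$. Markov's inequality then gives (3) for the next round.

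**Accuracy.** At the start of a round, $\Psi\le0$. Replace $h_J$ by $h_J\pm\eta q$, with sign opposite to that of $u_J-q(P)$. Lemma 15 and (5) give
$$-\gamma^2/18\le-\eta\,|u_J-q(P)|+3\eta^2 .$$
Thus $|u_J-q(P)|\le\gamma$, and
$$|a_J-q(P)|\le T_{J+1}-2\gamma\le12J\gamma=\tau.\tag{9}$$

**No early halt.** By (8), $M_j\le2^{J-j}<c_j$ for $j\ge2$, and $\sum_{j\ge2}M_j\le2^{J-2}$.

Consider a round in which stage 1 rejects and no other stage does. Then $a_J=a_1$ and $T_{J+1}=4J\gamma$, so (9) gives $|a_1-q(P)|\le4J\gamma-2\gamma$. The rejection gives $|a_1-g|\ge8J\gamma-2\gamma$. Hence $|g-q(P)|\ge4J\gamma=\tau/3$, and the guess is wrong.

As long as at most $c$ guesses have been wrong, it follows that $M_1\le c+2^{J-2}<2^J=c_1$. No stage reaches its cut-off.

**Sample size.** The total is $Jn_0+J^2n_1$. Substituting $\gamma=\tau/(12J)$, and using $J\le2c$ and $\Lambda=O(\ell+\log(1/\delta))$, gives the stated bound. ∎
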